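\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bs}{\boldsymbol}
\newcommand{\Rp}{\mathbb R_{++}}
\newcommand{\wsup}{\stackrel{\rm w}{\succeq}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}

\begin{document}
\begin{frontmatter}

\title{Exact majorization conditions for heterogeneous series and parallel systems over classes of Archimedean copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we compare two series systems of $n$ exponentiated scale components with a common baseline, a common scale and shape vectors $\bs\alpha$ and $\bs\alpha^*$. For $d\ge n$, the first system is stochastically smaller under every common Archimedean survival copula with a $d$-monotone generator if and only if $\bs\alpha^{1/(d-1)}$ weakly supermajorizes $(\bs\alpha^*)^{1/(d-1)}$. When $d\ge3$, this is strictly weaker than the sufficient condition of Bashkar, Torabi and Asadi. The exact condition is the $p$-larger order over completely monotone generators, and reciprocal majorization over Stieltjes generators. In each class, the condition is already necessary for any single generator from a dense $G_\delta$ subset. For parallel systems of exponentiated Nadarajah--Haghighi components with an Archimedean copula, a common exponent $\beta$ and one heterogeneous parameter, the exact power over $d$-monotone generators is $\beta/(d-1)$. Over completely monotone generators, the $p$-larger order remains exact when the copula and the survival copula are interchanged.
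\end{abstract}

\begin{keyword}
Archimedean copula \sep Exponentiated Nadarajah--Haghighi distribution \sep Majorization \sep Parallel system \sep Series system \sep Usual stochastic order.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Consider $n\ge2$ components with lifetimes $X_1,\ldots,X_n$ and order statistics $X_{1:n}\le\cdots\le X_{n:n}$. Connected in series, they work until $X_{1:n}$; connected in parallel, until $X_{n:n}$. The effect of heterogeneity on these two lifetimes has been studied for many models. For instance, \cite{kfk} treats independent scale samples, and \cite{lf}, \cite{lfl}, \cite{fll16} and \cite{fll18} treat scale, proportional hazards and proportional reversed hazards samples with Archimedean dependence.

Two models concern us here. A lifetime has the exponentiated scale distribution ${\rm ES}(\alpha,\lambda)$ if its distribution function is $[G(\lambda x)]^\alpha$, where $G$ is a fixed continuous baseline distribution function. It has the exponentiated Nadarajah--Haghighi distribution ${\rm ENH}(\alpha,\lambda,\beta)$ of Lemonte \cite{lem} if its distribution function is
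\[
[1-\exp\{1-(1+\lambda x)^\alpha\}]^\beta,\qquad x>0.
\]
All parameters are positive.

Bashkar, Torabi and Asadi \cite[Theorem 3.10]{bta} considered two ES samples with a common scale, shape vectors $\bs\alpha,\bs\alpha^*$, and Archimedean survival copulas with generators $\phi_1,\phi_2$. They proved that, if $\phi_2^{-1}\circ\phi_1$ is super-additive, then
\begin{equation}\label{old}
\bs\alpha\wsup\bs\alpha^*\ \Longrightarrow\ X_{1:n}\le_{\rm st}X^*_{1:n},
\end{equation}
where $\wsup$ denotes weak supermajorization. They also ordered parallel systems of independent ENH components under weak supermajorization of the $\alpha_i$, or of the $\lambda_i$ when $\alpha\le1$ \cite[Theorems 3.2 and 3.4]{bta}. Torrado \cite{tor} and Arab, Hadjikyriakou and Oliveira \cite{aho} later gave sufficient conditions for general parametric marginals. In the Archimedean case, these rest on convexity or concavity, in the parameter, of the inverse generator composed with the marginal.

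We determine exactly which pairs $\bs\alpha,\bs\alpha^*$ satisfy the conclusion of \eqref{old} for all the generators allowed there. They are the pairs whose increasing rearrangements satisfy
\begin{equation}\label{new}
\sum_{i=1}^j\alpha_{(i)}^{1/(n-1)}\le\sum_{i=1}^j(\alpha^*_{(i)})^{1/(n-1)},\qquad j=1,\ldots,n.
\end{equation}
Thus the hypothesis of \eqref{old} is optimal for $n=2$, while for every $n\ge3$ it can be strictly weakened with no further assumption on the generators. Our main result, Theorem \ref{main}, gives the exact condition for each member of a family of generator classes, which includes the $d$-monotone ($d\ge n$), completely monotone and Stieltjes generators. It also shows that a single generator, typical in its class in the sense of Baire category, already forces the condition.

Our sufficiency proofs in Section \ref{dep} use the same convexity mechanism as \cite[Proposition 3.3]{tor}, after a change of parameter of the kind considered in \cite{btdb}. Log-convex generators were used in this way in \cite{lf,lfl}, and we do not claim that step as new for completely monotone generators. The contribution of that section is the optimal change of parameter for each class, the range in which it works, and the converses.

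Section 2 collects the definitions. In Section 3, we treat independent samples, then Archimedean samples, and finally completely monotone generators with the roles of copula and survival copula interchanged. Section 4 concludes.

\section{Basic definitions and prerequisites}

We write $\Rp=(0,\infty)$ and $x_+=\max(x,0)$, and use increasing and decreasing in the weak sense. Functions of one variable, products and inequalities act on vectors coordinatewise, and $x_{(1)}\le\cdots\le x_{(n)}$ are the ordered coordinates of $\bs x$. The usual stochastic order $X\le_{\rm st}Y$ means that $P(X>x)\le P(Y>x)$ for all $x$. For $x>0$, put
\[
\tau_r(x)=\frac{x^r-1}{r}\quad(r\ne0),\qquad \tau_0(x)=\log x.
\]

\begin{definition}
For $\bs x,\bs y\in\mathbb R^n$, we write $\bs x\wsup\bs y$ if $\sum_{i=1}^jx_{(i)}\le\sum_{i=1}^jy_{(i)}$ for $j=1,\ldots,n$. For $\bs x,\bs y\in\Rp^n$, we write $\bs x\succeq_r\bs y$ if $\tau_r(\bs x)\wsup\tau_r(\bs y)$.
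\end{definition}

The relation $\succeq_r$ is an instance of the weak $f$-supermajorization of \cite{btdb}. It is weak supermajorization for $r=1$, the $p$-larger order \cite{bp} for $r=0$, and reciprocal majorization \cite{zb} for $r=-1$.

\begin{lemma}[\cite{moa}, Sections 2.B, 3.A and 5.A]\label{maj}
Let $I$ be an open interval and $\bs x,\bs y\in I^n$. Then $\bs x\wsup\bs y$ if and only if $\bs y\ge Q\bs x$ for some doubly stochastic matrix $Q$. In that case:
\begin{itemize}
\item[\rm(i)] $h(\bs x)\wsup h(\bs y)$ for every increasing concave $h$ on $I$;
\item[\rm(ii)] $l(\bs x)\le l(\bs y)$ for every symmetric, increasing, continuously differentiable $l$ on $I^n$ such that $\partial_1l(\bs z)\ge\partial_2l(\bs z)$ whenever $z_1<z_2$.
\end{itemize}
\end{lemma}

By (i), $\succeq_r$ implies $\succeq_{r'}$ for $r'<r$. The converse fails, because
\begin{equation}\label{mean}
\bs x\succeq_r(c,\ldots,c)\iff c\ge M_r(\bs x):=\tau_r^{-1}\Big(\frac1n\sum_{i=1}^n\tau_r(x_i)\Big),
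\end{equation}
and the power mean $M_r(\bs x)$ of a nonconstant vector is strictly increasing in $r$. The relation $\succeq_r$ is unchanged when both vectors are multiplied by the same positive number. Moreover, for $\beta>0$ we have $\tau_q(x^\beta)=\beta\tau_{\beta q}(x)$, so
\begin{equation}\label{power}
\bs x^\beta\succeq_q\bs y^\beta\iff\bs x\succeq_{\beta q}\bs y.
\end{equation}

The next definition is the usual notion of concavity with respect to a mean; see \cite{avv}.

\begin{definition}
An increasing function $H:\Rp\to\Rp$ is $M_r$-concave if $\tau_r\circ H\circ\tau_r^{-1}$ is concave.
\end{definition}

Such a function preserves $\succeq_r$, by Lemma \ref{maj}(i). If $H$ is smooth and $H'>0$, the derivative of $\tau_r\circ H\circ\tau_r^{-1}$ at $\tau_r(x)$ is $(H(x)/x)^{r-1}H'(x)$. Its second derivative there consequently has the sign of
\begin{equation}\label{D}
D_rH(x)=\frac{xH''(x)}{H'(x)}+(1-r)\Big(1-\frac{xH'(x)}{H(x)}\Big).
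\end{equation}

A generator is a continuous decreasing function $\phi:[0,\infty)\to[0,1]$ with $\phi(0)=1$ and $\phi(\infty)=0$ which is strictly decreasing where it is positive. Its inverse is $\psi(u)=\inf\{t:\phi(t)\le u\}$, and $\psi$ always carries the same subscript as $\phi$. We call $\phi$ $d$-monotone if, on $\Rp$, $(-1)^k\phi^{(k)}\ge0$ for $k\le d-2$ and $(-1)^{d-2}\phi^{(d-2)}$ is decreasing and convex. The function
\[
C_\phi(\bs u)=\phi\big(\psi(u_1)+\cdots+\psi(u_n)\big)
\]
is a copula if and only if $\phi$ is $n$-monotone \cite[Theorem 2.2]{mn}.

\begin{lemma}[\cite{lf}, Lemma A.1]\label{super}
If $\phi_1,\phi_2$ are $n$-monotone generators and $\psi_2\circ\phi_1$ is super-additive, then $C_{\phi_1}\le C_{\phi_2}$ on $[0,1]^n$.
\end{lemma}

\begin{definition}
For $q\le1/(n-1)$, let $\kappa_q(t)=(1-qt)_+^{1/q}$ be the Clayton generator, with $\kappa_0(t)=e^{-t}$. We denote by $\cG_q$ the set of generators
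\begin{equation}\label{mix}
\phi(t)=\int_{\Rp}\kappa_q(\theta t)\,\mu(d\theta),
\end{equation}
where $\mu$ is a probability measure on $\Rp$. We equip $\cG_q$ with the uniform metric.
\end{definition}

By Williamson's theorem \cite{wil,mn}, $\cG_{1/(d-1)}$ is the set of all $d$-monotone generators. By Bernstein's theorem, $\cG_0$ is the set of all completely monotone generators. The members of $\cG_{-1}$, namely $\int(1+\theta t)^{-1}\mu(d\theta)$, are the Stieltjes generators. Since $\kappa_q$ is $n$-monotone, $\cG_q\subseteq\cG_{1/(n-1)}$, so every member of $\cG_q$ generates an $n$-dimensional copula. Note that the inverse of $\kappa_q$ on $(0,1]$ is $-\tau_q$.

\section{Main results}

We begin with two lemmas on the marginal distributions.

\begin{lemma}\label{H}
The functions
\[
H_1(x)=1-e^{-x},\qquad H_2(x)=1-\exp(1-e^x),\qquad H_3(x)=\log(1+x)
\]
are $M_r$-concave for $r\ge-1$, $r\ge-2$ and $r\ge0$, respectively. For all sufficiently small $x>0$, we have $D_rH_1(x)>0$ if $r<-1$, and $D_rH_2(x)>0$ if $r<-2$.
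\end{lemma}

\begin{proof}
Each $H_k$ is concave and vanishes at $0$, so $xH_k'\le H_k$. By \eqref{D}, $D_rH_k$ is decreasing in $r$, and it is enough to treat the smallest value of $r$ in each case. First,
\[
D_0H_3(x)=\frac1{1+x}\Big(1-\frac{x}{\log(1+x)}\Big)\le0.
\]
Next, the partial fraction expansion of $\coth$ gives, for $u>0$,
\begin{equation}\label{pf}
\frac1{e^u-1}-\frac1u+\frac12=\sum_{k\ge1}\frac{2u}{u^2+4\pi^2k^2}
\ge\frac{2u}{u^2+4\pi^2}\sum_{k\ge1}\frac1{k^2}=\frac{u}{12+3u^2/\pi^2}.
\end{equation}
In particular, $D_{-1}H_1(x)=2-x-2x/(e^x-1)\le0$.

For $H_2$, put $u=e^x-1$. Then
\[
\frac{D_{-2}H_2(x)}{3x}=\frac1{\log(1+u)}-\frac u3-\frac{1+u}{e^u-1}.
\]
This is negative for $u\ge3$, since $\log4>1$. For $u<3$, the last member of \eqref{pf} is at least $u/(12+6u)$, whence
\[
\frac u3+\frac{1+u}{e^u-1}\ge\frac1u+\frac12-\frac{u}{6(2+u)}=\frac{6+6u+u^2}{3u(2+u)}\ge\frac1{\log(1+u)}.
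\]
The final inequality holds because $\log(1+u)-3u(2+u)/(6+6u+u^2)$ vanishes at $0$ and has derivative $u^4/\{(1+u)(6+6u+u^2)^2\}$.

The last assertion follows from the expansions, as $x\downarrow0$,
\[
D_rH_1(x)=-\frac{1+r}2x+O(x^2),\qquad D_rH_2(x)=-\frac{2+r}3x^2+O(x^3).\qedhere
\]
\end{proof}

For $X_i\sim{\rm ENH}(\alpha_i,\lambda_i,\beta)$ and $X_i^*\sim{\rm ENH}(\alpha_i^*,\lambda_i^*,\beta)$, let $\bs F(x)$ and $\bs F^*(x)$ be the vectors of marginal distribution functions. We consider three conditions on the parameters.
\begin{itemize}
\item[$(A_r)$] $r\ge-2$, all $\lambda_i$ and $\lambda_i^*$ have a common value, and $\bs\alpha\succeq_r\bs\alpha^*$.
\item[$(B_r)$] $r\ge0$, all $\alpha_i$ and $\alpha_i^*$ have a common value, and $\bs\lambda\succeq_r\bs\lambda^*$.
\item[$(C_r)$] $r\ge0$, and there is a doubly stochastic matrix $Q$ such that
\[
\tau_r(\bs\alpha^*)\ge Q\tau_r(\bs\alpha),\qquad \tau_r(\bs\alpha^*\bs\lambda^*)\ge Q\tau_r(\bs\alpha\bs\lambda).
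\]
\end{itemize}

\begin{lemma}\label{marg}
Let $r=\beta q$. Each of $(A_r)$, $(B_r)$ and $(C_r)$ implies that $\bs F(x)\succeq_q\bs F^*(x)$ for every $x>0$.
\end{lemma}

\begin{proof}
We have $F_i(x)=H_2(y_i)^\beta$ with $y_i=\alpha_iH_3(\lambda_ix)$, and similarly for the second sample. By Lemma \ref{H} and \eqref{power}, it suffices to prove $\bs y\succeq_r\bs y^*$. This is immediate under $(A_r)$. Under $(B_r)$, it follows from the $M_r$-concavity of $H_3$.

Under $(C_r)$, define $L$ by $L(\tau_r(a),\tau_r(m))=\tau_r(aH_3(mx/a))$ for $a,m>0$. It is increasing in both arguments, because $H_3$ is increasing and $H_3(z)/z$ is decreasing. If $r>0$, then
\[
(aH_3(mx/a))^r=a^r\,h(x^rm^r/a^r),\qquad h(s)=H_3(s^{1/r})^r.
\]
As $h$ is concave, so is its perspective $(s,t)\mapsto sh(t/s)$, and hence $L$ is concave. If $r=0$, then $L(s,t)=s+\log H_3(xe^{t-s})$, which is also concave by Lemma \ref{H}. Monotonicity and Jensen's inequality now give
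\[
\tau_r(y_i^*)\ge L\Big(\sum_jQ_{ij}\tau_r(\alpha_j),\sum_jQ_{ij}\tau_r(\alpha_j\lambda_j)\Big)\ge\sum_jQ_{ij}\tau_r(y_j),
\]
and Lemma \ref{maj} yields $\bs y\succeq_r\bs y^*$.
\end{proof}

\subsection{Independent samples}

The first consequence concerns parallel systems with independent components.

\begin{theorem}\label{ind}
Let $X_i\sim{\rm ENH}(\alpha_i,\lambda_i,\beta)$ and $X_i^*\sim{\rm ENH}(\alpha_i^*,\lambda_i^*,\beta)$, $i=1,\ldots,n$, be two samples, each with independent components. If $(A_0)$, $(B_0)$ or $(C_0)$ holds, then $X_{n:n}\ge_{\rm st}X^*_{n:n}$.
\end{theorem}

\begin{proof}
Lemma \ref{marg} with $q=0$ gives $\prod_iF_i(x)\le\prod_iF_i^*(x)$ for all $x>0$.
\end{proof}

Compared with \cite[Theorems 3.2 and 3.4]{bta}, this replaces weak supermajorization by the $p$-larger order, removes the restriction $\alpha\le1$, and lets both parameters vary. Given Lemma \ref{H}, the cases $(A_0)$ and $(B_0)$ also follow from the scale model results of \cite{kfk}.

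\subsection{Dependent samples with Archimedean structure}\label{dep}

The converses in this section come from the following construction. It adds to a given generator a small Clayton component on a much longer time scale.

\begin{lemma}\label{pert}
Let $q\le1/(n-1)$ and $\bs a,\bs b\in\Rp^n$. Suppose that $\sum_{i\le j}\tau_q(a_{(i)})>\sum_{i\le j}\tau_q(b_{(i)})$ for some $j$, and put $c=a_{(j)}$. Let $\varepsilon\in(0,1)$ and $\delta=\varepsilon/c$ satisfy $\delta\bs a,\delta\bs b\in(0,1)^n$. If $\phi_0\in\cG_q$ is everywhere positive, then
\[
\phi_R(t)=(1-\varepsilon)\phi_0(t)+\varepsilon\kappa_q(t/R)
\]
belongs to $\cG_q$, and $C_{\phi_R}(\delta\bs a)>C_{\phi_R}(\delta\bs b)$ for all large $R$.
\end{lemma}

\begin{proof}
Membership in $\cG_q$ is clear from \eqref{mix}. Put $\eta(v)=(-\tau_q(v))_+$, so that $c^q\eta(x/c)=(\tau_q(c)-\tau_q(x))_+$. By the choice of $c$,
\begin{equation}\label{hinge}
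\begin{split}
c^q\sum_{i=1}^n\eta(a_i/c)&=\sum_{i\le j}\{\tau_q(c)-\tau_q(a_{(i)})\}\\
&<\sum_{i\le j}\{\tau_q(c)-\tau_q(b_{(i)})\}\le c^q\sum_{i=1}^n\eta(b_i/c).
\end{split}
\end{equation}

For each $s>0$, we have $\phi_R(Rs)\to\varepsilon\kappa_q(s)$ as $R\to\infty$. Fix $v\in(0,1/\varepsilon)$. If $s>\eta(v)$, then $\kappa_q(s)<v$, so $\psi_R(\varepsilon v)\le Rs$ for large $R$. If $0<s<\eta(v)$, then $\kappa_q(s)>v$, so $\psi_R(\varepsilon v)\ge Rs$ for large $R$. Thus $\psi_R(\varepsilon v)/R\to\eta(v)$.

By \eqref{hinge}, $\sum_i\psi_R(\delta a_i)<\sum_i\psi_R(\delta b_i)$ for large $R$. Since $\phi_R$ is positive, it is strictly decreasing on $[0,\infty)$, and the result follows.
\end{proof}

We can now give a criterion which does not involve a model for the marginals.

\begin{theorem}\label{cop}
Let $q\le1/(n-1)$ and $\bs u,\bs v\in(0,1)^n$. Then $C_\phi(\bs u)\le C_\phi(\bs v)$ for all $\phi\in\cG_q$ if and only if $\bs u\succeq_q\bs v$.
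\end{theorem}

\begin{proof}
Let $\phi$ be given by \eqref{mix}. We claim that $\tau_q\circ\phi$ is convex on $\{\phi>0\}$. For $q=0$, this is H\"older's inequality. For $q\ne0$, write
\[
\phi(t)^q=N\big(\theta\mapsto(1-q\theta t)_+\big),\qquad N(f)=\Big(\int f^{1/q}\,d\mu\Big)^q.
\]
If $q>0$, then $1/q\ge1$, so $N$ is a monotone norm. Its argument is convex in $t$, and hence $\phi^q$ is convex. If $q<0$, then $N$ is homogeneous and super-additive on positive functions, by the reverse Minkowski inequality. Its argument is affine in $t$, and hence $\phi^q$ is concave. In both cases $(\phi^q-1)/q$ is convex.

The inverse $\psi\circ\tau_q^{-1}$ of the strictly decreasing convex function $\tau_q\circ\phi$ is decreasing and convex. If $\bs u\succeq_q\bs v$, Lemma \ref{maj}(i) with $h=-\psi\circ\tau_q^{-1}$ gives $\sum_i\psi(u_i)\ge\sum_i\psi(v_i)$. Therefore $C_\phi(\bs u)\le C_\phi(\bs v)$.

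If $\bs u\succeq_q\bs v$ fails, apply Lemma \ref{pert} with $\bs a=\bs u$, $\bs b=\bs v$ and $\varepsilon=c$. A positive $\phi_0$ is obtained by taking $\mu$ exponential in \eqref{mix}.
\end{proof}

For $q=1/(d-1)$, the convexity of $\phi^q$ also underlies the Clayton lower bound of McNeil and Ne\v slehov\'a \cite{mn}.

The generator which witnesses necessity in Theorem \ref{cop} depends on $\bs u$ and $\bs v$. In our models, one generator can serve for all parameter values. Say that a copula $C$ \emph{detects} $\succeq_q$ if the conditions
\[
\frac{\bs u(s)}s\to\bs a\in\Rp^n,\qquad\frac{\bs v(s)}s\to\bs b\in\Rp^n\qquad(s\downarrow0)
\]
and $C(\bs u(s))\le C(\bs v(s))$ for all small $s>0$ together imply $\bs a\succeq_q\bs b$. For earlier uses of Baire category in the theory of copulas, see \cite{dft}.

\begin{lemma}\label{baire}
For $q\le1/(n-1)$, the space $\cG_q$ is complete. It has a dense $G_\delta$ subset $\cE_q$, depending only on $n$ and $q$, such that $C_\phi$ detects $\succeq_q$ for every $\phi\in\cE_q$.
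\end{lemma}

\begin{proof}
Let $\phi_m\in\cG_q$ converge uniformly to $\phi$. Then $\phi$ is continuous, $\phi(0)=1$ and $\phi(\infty)=0$. Along a subsequence, the mixing measures converge weakly on $[0,\infty]$ to a probability measure $\mu$, and $\phi(t)=\int_{[0,\infty]}\kappa_q(\theta t)\mu(d\theta)$ for $t>0$. Letting $t\downarrow0$ and $t\to\infty$ shows that $\mu$ has no mass at $\infty$ or at $0$. Hence $\phi\in\cG_q$, and $\cG_q$ is complete.

If, in addition, $u\in(0,1)$ and $0\le t<\psi(u)<t'$, then $\phi(t)>u>\phi(t')$. So $t\le\psi_m(u)\le t'$ for large $m$, which proves $\psi_m(u)\to\psi(u)$. It follows that $\phi\mapsto C_\phi(\bs u)$ is continuous on $\cG_q$ for each $\bs u\in(0,1]^n$.

Let $k\ge1$ be an integer, and let $\bs a,\bs b\in\Rp^n$ be rational vectors for which $\bs a\succeq_q\bs b$ fails. Define $O(\bs a,\bs b,k)$ as the set of $\phi\in\cG_q$ such that $C_\phi(\delta\bs a)>C_\phi(\delta\bs b)$ for some $\delta\in(0,1/k)$ with $\delta\bs a,\delta\bs b\in(0,1)^n$. This set is open, by the continuity just proved. It is also dense. Indeed, positive generators are dense in $\cG_q$, as one sees by mixing with a small multiple of a positive one; and in Lemma \ref{pert} we have $\|\phi_R-\phi_0\|_\infty\le\varepsilon$, with $\varepsilon$ as small as we please. By Baire's theorem, the intersection $\cE_q$ of these countably many sets is a dense $G_\delta$.

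Finally, let $\phi\in\cE_q$, $\bs u(s)/s\to\bs a$ and $\bs v(s)/s\to\bs b$, and suppose that $\bs a\succeq_q\bs b$ fails. Failure is an open condition, so there are positive rational vectors with $a_i'<a_i$ and $b_i'>b_i$ for all $i$ such that $\bs a'\succeq_q\bs b'$ fails. For all small $s$, we have $\bs u(s)\ge s\bs a'$ and $\bs v(s)\le s\bs b'$. Thus there are arbitrarily small $s$ with
\[
C_\phi(\bs u(s))\ge C_\phi(s\bs a')>C_\phi(s\bs b')\ge C_\phi(\bs v(s)).\qedhere
\]
\end{proof}

We write $\bs X\sim{\rm ES}(\bs\alpha,\lambda,\phi)$ if $X_i\sim{\rm ES}(\alpha_i,\lambda)$ and the \emph{survival} copula of $\bs X$ is $C_\phi$. With $s=-\log G(\lambda x)$, we then have
\begin{equation}\label{surv}
P(X_{1:n}>x)=C_\phi\big(H_1(s\bs\alpha)\big).
\end{equation}
As $G$ is continuous, $s$ takes every value in $\Rp$. When $G(\lambda x)\in\{0,1\}$, this probability does not depend on $\bs\alpha$ or $\phi$. The following theorem is our main result.

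\begin{theorem}\label{main}
Let $\bs X\sim{\rm ES}(\bs\alpha,\lambda,\phi_1)$ and $\bs X^*\sim{\rm ES}(\bs\alpha^*,\lambda,\phi_2)$ have the same baseline, and let $-1\le q\le1/(n-1)$. The following are equivalent:
\begin{itemize}
\item[\rm(i)] $\bs\alpha\succeq_q\bs\alpha^*$;
\item[\rm(ii)] $X_{1:n}\le_{\rm st}X^*_{1:n}$ for all $n$-monotone $\phi_1,\phi_2$ such that $\psi_2\circ\phi_1$ is super-additive and at least one of them lies in $\cG_q$;
\item[\rm(iii)] $X_{1:n}\le_{\rm st}X^*_{1:n}$ for every choice of $\phi_1=\phi_2\in\cG_q$;
\item[\rm(iv)] $X_{1:n}\le_{\rm st}X^*_{1:n}$ for at least one choice of $\phi_1=\phi_2\in\cE_q$.
\end{itemize}
The bound $-1$ is sharp: for every $q<-1$, there are $\bs\alpha\succeq_q\bs\alpha^*$ for which the order fails when $\phi_1=\phi_2=\kappa_q$.
\end{theorem}

\begin{proof}
For $s>0$, put $\bs u(s)=H_1(s\bs\alpha)$ and $\bs v(s)=H_1(s\bs\alpha^*)$.

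Assume (i). By Lemma \ref{H}, $\bs u(s)\succeq_q\bs v(s)$. Let $\phi$ be one of $\phi_1,\phi_2$ which lies in $\cG_q$. Lemma \ref{super} and Theorem \ref{cop} give
\begin{equation}\label{chain}
C_{\phi_1}(\bs u(s))\le C_\phi(\bs u(s))\le C_\phi(\bs v(s))\le C_{\phi_2}(\bs v(s)).
\end{equation}
By \eqref{surv}, this proves (ii), and the middle inequality alone proves (iii).

Assume (ii), and suppose that (i) fails. As in the proof of Lemma \ref{baire}, choose positive vectors with $a_i<\alpha_i$ and $b_i>\alpha_i^*$ for which $\bs a\succeq_q\bs b$ fails. For small $\delta$, we have $\bs u(\delta)\ge\delta\bs a$ and $\bs v(\delta)\le\delta\bs b$. Lemma \ref{pert} then gives a positive $\phi_R\in\cG_q$ with $C_{\phi_R}(\bs u(\delta))>C_{\phi_R}(\bs v(\delta))$. Since $\psi_R\circ\phi_R$ is the identity, this contradicts (ii).

Statement (iii) implies (iv) because $\cE_q$ is nonempty. Statement (iv) implies (i) by Lemma \ref{baire}, since $\bs u(s)/s\to\bs\alpha$ and $\bs v(s)/s\to\bs\alpha^*$.

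Now let $q<-1$. Take $\bs\alpha$ nonconstant and $\alpha_i^*=M_q(\bs\alpha)$ for all $i$, so that $\bs\alpha\succeq_q\bs\alpha^*$ by \eqref{mean}. For small $s$, the last part of Lemma \ref{H} and the strict form of Jensen's inequality give $\sum_i\tau_q(u_i(s))>\sum_i\tau_q(v_i(s))$. Since $C_{\kappa_q}(\bs u)=\kappa_q(-\sum_i\tau_q(u_i))$ and $\kappa_q$ is strictly decreasing, we obtain $C_{\kappa_q}(\bs u(s))>C_{\kappa_q}(\bs v(s))$.
\end{proof}

For $q=1/(n-1)$, membership in $\cG_q$ is automatic. Statement (ii) is then the conclusion of \eqref{old} for all the generators admitted there, and (i) is \eqref{new}. The classical classes of generators give the following criteria.

\begin{corollary}\label{classes}
Let $\bs X\sim{\rm ES}(\bs\alpha,\lambda,\phi)$ and $\bs X^*\sim{\rm ES}(\bs\alpha^*,\lambda,\phi)$ have the same baseline. Then $X_{1:n}\le_{\rm st}X^*_{1:n}$ holds
\begin{itemize}
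\item[\rm(i)] for all $d$-monotone $\phi$, where $d\ge n$, if and only if $\bs\alpha^{1/(d-1)}\wsup(\bs\alpha^*)^{1/(d-1)}$;
\item[\rm(ii)] for all completely monotone $\phi$ if and only if $\prod_{i\le j}\alpha_{(i)}\le\prod_{i\le j}\alpha^*_{(i)}$ for all $j$;
\item[\rm(iii)] for all Stieltjes $\phi$ if and only if $\sum_{i\le j}1/\alpha_{(i)}\ge\sum_{i\le j}1/\alpha^*_{(i)}$ for all $j$.
\end{itemize}
\end{corollary}

Taking a Nadarajah--Haghighi baseline, we obtain the same criteria for ENH series systems with heterogeneous exponents $\beta_i$.

\begin{example}
Let $\bs\alpha=(1,9,25)$ and $\bs\alpha^*=(c,c,c)$. Implication \eqref{old} applies when $c\ge35/3$. By \eqref{mean}, the exact range is $c\ge9$ over all trivariate Archimedean survival copulas. It is $c\ge225^{1/3}\approx6.08$ over completely monotone generators, and $c\ge675/259\approx2.61$ over Stieltjes generators.
\end{example}

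We turn to parallel systems, for which the exact order also involves the exponent $\beta$.

\begin{theorem}\label{par}
Let $X_i\sim{\rm ENH}(\alpha_i,\lambda_i,\beta)$ and $X_i^*\sim{\rm ENH}(\alpha_i^*,\lambda_i^*,\beta)$, and let $\bs X$ and $\bs X^*$ have copulas $C_{\phi_1}$ and $C_{\phi_2}$. Let $q\le1/(n-1)$ and $r=\beta q$.
\begin{itemize}
\item[\rm(i)] Suppose that $\phi_1$ or $\phi_2$ lies in $\cG_q$, and that $\phi_1=\phi_2$ or $\psi_2\circ\phi_1$ is super-additive. Then each of $(A_r)$, $(B_r)$ and $(C_r)$ implies $X_{n:n}\ge_{\rm st}X^*_{n:n}$.
\item[\rm(ii)] If $\phi_1=\phi_2\in\cE_q$ and $X_{n:n}\ge_{\rm st}X^*_{n:n}$, then $\bs\alpha\bs\lambda\succeq_r\bs\alpha^*\bs\lambda^*$. In particular, the orders in $(A_r)$ and $(B_r)$ are necessary for such a generator when the other parameter is common.
\item[\rm(iii)] If $r<-2$ and $\phi_1=\phi_2=\kappa_q$, then a common scale and $\bs\alpha\succeq_r\bs\alpha^*$ do not imply $X_{n:n}\ge_{\rm st}X^*_{n:n}$.
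\end{itemize}
\end{theorem}

\begin{proof}
The two maxima have distribution functions $C_{\phi_1}(\bs F(x))$ and $C_{\phi_2}(\bs F^*(x))$. Under the assumptions of (i), Lemma \ref{marg} gives $\bs F(x)\succeq_q\bs F^*(x)$. Hence \eqref{chain} holds for these two vectors, which proves (i).

As $x\downarrow0$, we have $\bs F(x)/x^\beta\to(\bs\alpha\bs\lambda)^\beta$ and $\bs F^*(x)/x^\beta\to(\bs\alpha^*\bs\lambda^*)^\beta$. Lemma \ref{baire} with $s=x^\beta$, followed by \eqref{power}, proves (ii).

For (iii), take $\bs\alpha$ nonconstant and $\alpha_i^*=M_r(\bs\alpha)$, and put $y=\log(1+\lambda x)$. For small $x$, Lemma \ref{H} and the strict form of Jensen's inequality give
\[
\sum_i\tau_q(F_i(x))=\beta\sum_i\tau_r(H_2(\alpha_iy))>\beta\sum_i\tau_r(H_2(\alpha_i^*y))=\sum_i\tau_q(F_i^*(x)).
\]
Since $q<0$, it follows that $C_{\kappa_q}(\bs F(x))>C_{\kappa_q}(\bs F^*(x))$.
\end{proof}

\begin{corollary}
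Let $d\ge n$, and consider two ENH samples with a common scale $\lambda$ and exponent $\beta$. Then $X_{n:n}\ge_{\rm st}X^*_{n:n}$ under every common Archimedean copula with a $d$-monotone generator if and only if
\[
\bs\alpha^{\beta/(d-1)}\wsup(\bs\alpha^*)^{\beta/(d-1)}.
\]
In particular, weak supermajorization of the shapes is a sufficient condition under every common $n$-dimensional Archimedean copula if and only if $\beta\le n-1$. The same statements hold for the scale vectors when the shape $\alpha>0$ is common.
\end{corollary}

\begin{proof}
Take $q=1/(d-1)$ in Theorem \ref{par}. For the second assertion, take $d=n$ and recall that $\succeq_1$ implies $\succeq_r$ exactly when $r\le1$.
\end{proof}

\subsection{Interchanging the copula and the survival copula}

So far, series systems had an Archimedean survival copula and parallel systems had an Archimedean copula. In the two remaining cases, the relevant function is
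\[
\widehat C_\phi(\bs z)=P(U_1>1-z_1,\ldots,U_n>1-z_n),\qquad\bs U\sim C_\phi.
\]
This copula is in general not Archimedean, so the proof of Theorem \ref{cop} does not apply. For $\phi\in\cG_0$, the frailty representation of Marshall and Olkin \cite{mo}, or inclusion--exclusion, gives
\begin{equation}\label{frail}
\widehat C_\phi(\bs z)=\int\prod_{i=1}^n(1-e^{-\theta t_i})\,\mu(d\theta),\qquad t_i=\psi(1-z_i).
\end{equation}
We show that this function is Schur-concave in $\log\bs z$. For $n=2$, that property is called supermigrativity \cite{dg}.

\begin{lemma}\label{hat}
If $\phi\in\cG_0$ and $\bs z,\bs z'\in(0,1)^n$ satisfy $\bs z\succeq_0\bs z'$, then $\widehat C_\phi(\bs z)\le\widehat C_\phi(\bs z')$. Moreover, there is a dense $G_\delta$ subset $\widehat\cE$ of $\cG_0$ such that $\widehat C_\phi$ detects $\succeq_0$ for every $\phi\in\widehat\cE$.
\end{lemma}

\begin{proof}
By Lemma \ref{maj}(ii), applied in the variables $\log z_i$, the first assertion follows once we show that
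\begin{equation}\label{goal}
z_1\,\partial_1\widehat C_\phi(\bs z)\ge z_2\,\partial_2\widehat C_\phi(\bs z)\qquad\text{when }z_1<z_2.
\end{equation}
The function $g(t)=-\phi'(t)=\int\theta e^{-\theta t}\mu(d\theta)$ is positive, strictly decreasing and log-convex on $\Rp$, and $z_i=\int_0^{t_i}g$. Write $a=t_1$ and $b=t_2$, so that $a<b$, and put
\[
k(\theta)=\theta e^{-\theta b}(1-e^{-\theta a}),\quad
\rho(\theta)=\frac{e^{\theta b}-1}{e^{\theta a}-1},\quad
W(\theta)=\prod_{i\ge3}(1-e^{-\theta t_i}).
\]
Differentiating \eqref{frail} gives
\[
\partial_1\widehat C_\phi=\frac1{g(a)}\int\rho\,Wk\,d\mu,\qquad
\partial_2\widehat C_\phi=\frac1{g(b)}\int Wk\,d\mu.
\]
The function $W$ is increasing. So is $\rho$, because $x/(1-e^{-x})$ is increasing. Also, $\int\rho k\,d\mu=g(a)-g(a+b)$ and $\int k\,d\mu=g(b)-g(a+b)$. Chebyshev's association inequality for the finite measure $k\,d\mu$ therefore yields
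\begin{equation}\label{cheb}
\frac{\partial_1\widehat C_\phi}{\partial_2\widehat C_\phi}
\ge\frac{g(b)}{g(a)}\,\frac{\int\rho k\,d\mu}{\int k\,d\mu}
=\frac{1-g(a+b)/g(a)}{1-g(a+b)/g(b)}.
\end{equation}

Choose $\gamma>0$ so that $g_0(t)=g(a)e^{-\gamma(t-a)}$ agrees with $g$ at $b$. By log-convexity, $g\le g_0$ on $[a,b]$ and $g\ge g_0$ elsewhere. Hence
\begin{equation}\label{chord}
\frac{z_2}{z_1}=1+\frac{\int_a^bg}{\int_0^ag}\le1+\frac{\int_a^bg_0}{\int_0^ag_0}=\frac{1-e^{-\gamma b}}{1-e^{-\gamma a}}.
\end{equation}
On the other hand, $x\mapsto(1-x/g(a))/(1-x/g(b))$ is increasing on $[0,g(b))$, and
\[
g(b)>g(a+b)\ge g_0(a+b)=g(a)e^{-\gamma b}=g(b)e^{-\gamma a}.
\]
So the last member of \eqref{cheb} is at least the last member of \eqref{chord}. This proves \eqref{goal}.

For the second assertion, note that $\phi\mapsto\widehat C_\phi(\bs z)$ is continuous, by inclusion--exclusion. The proof of Lemma \ref{baire} therefore applies to $\widehat C_\phi$ once we have a substitute for Lemma \ref{pert}. Take $\bs a,\bs b,c,\varepsilon,\delta$ as in that lemma, with $q=0$. For $\phi_0\in\cG_0$, put
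\[
\phi_R(t)=(1-\varepsilon)\phi_0(t)+\varepsilon e^{-Rt},\qquad t_R(v)=\psi_R(1-\varepsilon v),\quad0<v<1/\varepsilon.
\]
For each $s>0$, we have $1-\phi_R(s/R)\to\varepsilon(1-e^{-s})$ as $R\to\infty$. Thus, for large $R$, $Rt_R(v)>s$ if $1-e^{-s}<v$, and $Rt_R(v)<s$ if $1-e^{-s}>v$. It follows that $1-e^{-Rt_R(v)}\to\min(v,1)$, and that $t_R(v)\to0$ when $v<1$. By \eqref{frail},
\[
0\le\widehat C_{\phi_R}(\varepsilon\bs v)-\varepsilon\prod_i\big(1-e^{-Rt_R(v_i)}\big)\le1-\phi_0\big(t_R(v_{(1)})\big).
\]
For $q=0$, inequality \eqref{hinge} says that $\prod_i\min(a_i/c,1)>\prod_i\min(b_i/c,1)$, which forces $b_{(1)}<c$. Therefore
\[
\liminf_{R\to\infty}\widehat C_{\phi_R}(\delta\bs a)\ge\varepsilon\prod_i\min(a_i/c,1)>\varepsilon\prod_i\min(b_i/c,1)=\lim_{R\to\infty}\widehat C_{\phi_R}(\delta\bs b).
\]
Since $\phi_R\in\cG_0$ and $\|\phi_R-\phi_0\|_\infty\le\varepsilon$, this is the required substitute.
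\end{proof}

\begin{theorem}\label{rev}
Let $\phi$ be a completely monotone generator.
\begin{itemize}
\item[\rm(i)] Let $X_i\sim{\rm ES}(\alpha_i,\lambda)$ and $X_i^*\sim{\rm ES}(\alpha_i^*,\lambda)$ have the same baseline, and let both samples have copula $C_\phi$. Then $\bs\alpha\succeq_0\bs\alpha^*$ implies $X_{1:n}\le_{\rm st}X^*_{1:n}$. The converse holds if $\phi\in\widehat\cE$.
\item[\rm(ii)] Let $X_i\sim{\rm ENH}(\alpha_i,\lambda_i,\beta)$ and $X_i^*\sim{\rm ENH}(\alpha_i^*,\lambda_i^*,\beta)$, and let both samples have survival copula $C_\phi$. Then each of $(A_0)$, $(B_0)$ and $(C_0)$ implies $X_{n:n}\ge_{\rm st}X^*_{n:n}$. If $\phi\in\widehat\cE$, this order implies $\bs\alpha\bs\lambda\succeq_0\bs\alpha^*\bs\lambda^*$.
\end{itemize}
\end{theorem}

\begin{proof}
In (i), $P(X_{1:n}>x)=\widehat C_\phi(H_1(s\bs\alpha))$ with $s=-\log G(\lambda x)$. In (ii), $P(X_{n:n}\le x)=\widehat C_\phi(\bs F(x))$. The direct statements follow from Lemmas \ref{H}, \ref{marg} and \ref{hat}. The converses follow from Lemma \ref{hat}, \eqref{power}, and the limits $H_1(s\bs\alpha)/s\to\bs\alpha$ and $\bs F(x)/x^\beta\to(\bs\alpha\bs\lambda)^\beta$.
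\end{proof}

The next example shows that Theorem \ref{rev}(i) does not extend to all $n$-monotone generators, even under ordinary majorization. It also shows that the Archimedean copula in \eqref{old} must be understood as a survival copula.

\begin{example}
Let $n=3$ and $\phi(t)=\frac12(1-t)_+^2+\frac12(1-t/20)_+^2$. Let $\bs T=R\bs S$, where $\bs S$ is uniform on $\{\bs s\ge0:s_1+s_2+s_3=1\}$, and $R$ is independent of $\bs S$ and uniform on $\{1,20\}$. Then $P(T_i>t_i,\ i=1,2,3)=\phi(t_1+t_2+t_3)$, so $\phi(\bs T)\sim C_\phi$.

Consider ES samples with copula $C_\phi$ and shapes $\bs\alpha=(1,1,10)$ and $\bs\alpha^*=(4,4,4)$. Choose $x$ with $G(\lambda x)=0.92$. We have $0.92^4>0.71>\phi(1/3)$ and $T_1+T_2+T_3\ge1$, so
\[
P(X^*_{1:3}>x)\le P(T_1,T_2,T_3<1/3)=0.
\]
However, $0.92^{10}<0.44<\phi(1)$, so
\[
P(X_{1:3}>x)\ge P\big(R=1,\ T_1<\psi(0.92),\ T_2<\psi(0.92)\big)>0.
\]
\end{example}

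\section{Conclusions}

For ES series systems with a common baseline and scale, the order $\succeq_q$ between the shape vectors is the exact condition for stochastic comparison over the survival copulas generated by $\cG_q$, when $-1\le q\le1/(n-1)$. The case $q=1/(n-1)$ gives the weakest possible condition on the shapes in the theorem of Bashkar, Torabi and Asadi. For ENH parallel systems with a common exponent $\beta$, the exact order over the copulas generated by $\cG_q$ is $\succeq_{\beta q}$. This holds when only the shapes vary and $\beta q\ge-2$, and when only the scales vary and $q\ge0$. Over completely monotone generators, the $p$-larger order is exact in these one-parameter comparisons whether the copula or the survival copula is Archimedean.

Necessity has been proved for each class as a whole and for a dense $G_\delta$ set of its members. For a particular generator outside that set, a weaker condition may suffice. Condition $(C_r)$, in which two parameters vary, has only been shown to be sufficient.

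\end{document}
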